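# Additive Noise Models Lose Their Causal Content as the Number of Variables Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise models are used for causal discovery because, with rare exceptions, their observational distribution determines the causal graph. We show that this guarantee vanishes as the number of observed variables grows. Take finitely many causal models with the same observational distribution. They may disagree about every causal direction and may contain hidden confounders. Given any noise density with finite Fisher information, we embed them, up to an arbitrarily small error, in additive noise models without hidden variables whose joint distributions are arbitrarily close. The noise variables are i.i.d. and every node has at most two parents. We also determine the rate of this collapse. For a smooth common noise density, the predictions of two models on $p$ variables at Hellinger distance $\eta$ can differ by order $\min\{1,p^{1/4}\eta^{1/2}\}$ on a single-variable experiment with bounded overlap, and by no more. Hence $\Theta(p/\delta^4)$ observations are needed in the worst case to choose between two fully specified models whose predictions differ by $\delta$. For uniform noise, in contrast, we obtain a bound that does not depend on $p$.

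## 1. Introduction

A causal graph is useful because it predicts the outcome of experiments that have not been performed. When the graph is inferred from observations, these predictions rest on modelling assumptions. Data only ever determine a distribution approximately. We therefore need assumptions under which nearly equal distributions lead to nearly equal predictions.

Peters, Mooij, Janzing and Schölkopf (2014) propose the assumption that each variable is a function of its parents plus independent noise. They show that identifiability of such models passes from two variables to any number of variables. They present this as an alternative to faithfulness, one drawback of which is that distributions are often nearly unfaithful. They also name larger graphs and statistical guarantees as open challenges. This raises the question of how much the passage from two to many variables loses.

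We prove that in the limit it can lose everything. Suppose that two causal explanations of some variables cannot be distinguished without assumptions. Then both can be realized in larger, fully observed additive noise models whose distributions are as close as we like (Theorem 7). This holds for Gaussian, Laplace, logistic and Student noise, and the disputed causal effect can be arbitrarily strong. The source of the problem is that a mechanism with many weak causes can be almost reversible, even if it is strongly nonlinear (Theorem 4). A stability inequality (Theorem 10) shows that this construction attains the worst possible rate (Theorem 11).

Sections 1.1 and 1.2 fix notation and state the problem. Section 2 reviews earlier work and the ideas we borrow. Section 3 contains the main results and Section 4 their consequences for finite samples. All proofs are in Appendix A. Statements of Peters et al. (2014) are cited with the numbering of the arXiv version.

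### 1.1 Causal Models and Interventional Distributions

We use the same symbol for a distribution and its density, and write
$$d_{TV}(P,Q)=\tfrac12\int|P-Q|,\qquad d_H(P,Q)^2=\int(\sqrt P-\sqrt Q)^2 .$$
Recall that $d_H^2/2\le d_{TV}\le d_H$.

**Definition 1.** A *causal model* on real variables $X_1,\dots,X_d$ consists of a hidden variable $W$ with values in a standard Borel space, a directed acyclic graph (DAG) with parent sets $\mathbf{PA}_j$, and jointly measurable conditional densities $P_j(x_j\mid x_{\mathbf{PA}_j},w)$. An *experiment* $e=(J,\rho)$ draws $X_J$ from a density $\rho$ and leaves the other mechanisms unchanged. Its *interventional distribution* is
$$P^e(x)=\rho(x_J)\;\mathbf E\prod_{j\notin J}P_j(x_j\mid x_{\mathbf{PA}_j},W).$$
The choice $J=\emptyset$ gives the *observational distribution* $P$.

The *overlap* of an experiment is $\Lambda=\big(\int (P^e)^2/P\big)^{1/2}$, with $\Lambda=\infty$ unless $P^e\ll P$. A bound on $\Lambda$ excludes experiments that are hard to predict merely because they lead far outside the observed data.

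### 1.2 Additive Noise Models

**Definition 2.** An *additive noise model* (ANM) is a causal model without hidden variable that has the form
$$X_j=f_j(X_{\mathbf{PA}_j})+N_j,\qquad j=1,\dots,p .$$
The *mechanisms* $f_j$ are measurable, and the $N_j$ are independent with densities $\varphi_j$. If instead $X_j=f_j(X_{\mathbf{PA}_j},W)+N_j$, with $W$ uniform on a finite set and independent of the noise, we speak of an ANM with a *hidden switch*.

A density $\varphi$ has *finite Fisher information* if $u=\sqrt\varphi$ is locally absolutely continuous and $u'\in L^2$. Its *score* is $s=-\varphi'/\varphi$, set to zero where $\varphi=0$. Then $u'=-su/2$ almost everywhere, and under $\varphi$ the score has mean zero and variance $I=4\|u'\|_2^2>0$.

We call $\varphi$ *regular* if it is positive, $(\log\varphi)''$ is continuous and bounded, and $\int\varphi\log^2\varphi<\infty$. Gaussian, logistic and Student densities are regular. Regular densities have finite Fisher information (Appendix A.2).

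**Problem 3.** Two ANMs on the same variables have nearly the same observational distribution. Must they make nearly the same predictions for experiments? How does the answer depend on the number of variables?

## 2. Existing Results

### 2.1 Uniform Guarantees under Faithfulness

Robins et al. (2003) show that faithfulness does not permit uniformly consistent estimation of causal effects. Kelly and Mayo-Wilson (2010) show that, for linear Gaussian and discrete networks, causal conclusions can be forced to flip repeatedly as the sample grows. Uniform guarantees require stronger forms of faithfulness (Spirtes and Zhang, 2014), some of which are restrictive (Uhler et al., 2013). Zhao (2026) studies how weak edges affect honest confidence intervals. This line of work uses conditional independence to orient edges. ANMs are meant to supply additional information, and our results concern that information.

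### 2.2 Identifiability from Additive Noise

Hoyer et al. (2009) prove generic identifiability for two variables, and Zhang and Hyvärinen (2009) list the exceptional noise distributions. The multivariate result is Theorem 27 of Peters et al. (2014). Rothenhäusler et al. (2018) describe the equivalence classes of partially linear Gaussian models.

Equal noise variances also give identifiability (Peters and Bühlmann, 2014). Gao and Aragam (2021) replace variances by entropies, and our Theorem 10 is a quantitative form of that idea. Guarantees for large graphs, such as those of Bühlmann et al. (2014) and Gao and Aragam (2021), depend on a gap between correct and incorrect structures. We study how small this gap can be when the incorrect structure makes seriously wrong predictions.

It is well known that *omitting* variables destroys the additive form (e.g., Cai et al., 2019). In the models we construct, no variable is omitted. Our lower bounds also differ from the hardness result of Shah and Peters (2020), which concerns a large composite hypothesis. They involve only two models, both completely known.

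### 2.3 Reversing Small Gaussian Steps

Under mild conditions, a Brownian motion that is conditioned on another random variable is a Brownian motion with drift (Jacod, 1985; see also Föllmer, 1985). Diffusion models use the related fact that small Gaussian steps remain nearly Gaussian when reversed (Sohl-Dickstein et al., 2015). Our Lemma 15 is a discrete version of this principle for non-Gaussian noise. It relies on differentiability in quadratic mean (Le Cam, 1970). To our knowledge, its consequences for ANMs have not been noticed.

## 3. Loss of Identifiability in Many Variables

### 3.1 Many Weak Causes

Let $\varphi$ and $\psi$ have scores $s_\varphi$ and $s_\psi$. The two densities
$$\varphi(z)\,\psi\big(y-a\,s_\varphi(z)\big)\qquad\text{and}\qquad\psi(y)\,\varphi\big(z-a\,s_\psi(y)\big)$$
are ANMs in opposite directions. To first order in $a$, both equal $\varphi(z)\psi(y)\,(1+a\,s_\varphi(z)s_\psi(y))$. In squared Hellinger distance, such an edge creates dependence of order $a^2$, but its direction is visible only at order $a^4$. This suggests that $a^{-2}$ such edges can carry a strong effect whose direction is invisible. The following theorem confirms this.

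**Theorem 4.** *Let $\varphi$ and $\psi$ be regular, and let $s$ be the score of $\varphi$. Consider the ANM with independent sources $Z_1,\dots,Z_m\sim\varphi$ and*
$$Y=F\big(s(Z_1),\dots,s(Z_m)\big)+N,\qquad N\sim\psi,$$
*where $F\in C^2(\mathbb R^m)$ satisfies $|\partial_kF|\le a_k$ and $|\partial_k^2F|\le a_k^2$. Then there is an ANM with causal order $Y,Z_1,\dots,Z_m$, in which each $Z_k$ has noise density $\varphi$, such that the two observational distributions satisfy*
$$d_H^2\le C\sum_{k=1}^m a_k^4 .$$
*The constant $C$ depends only on $\varphi$ and $\psi$.*

**Proof.** See Appendix A.2.

**Example 5.** Let all noise variables be standard Gaussian, so that $s(z)=z$, and let
$$Y=\tanh\big((Z_1+\dots+Z_m)/\sqrt m\big)+N .$$
The graph is identifiable by Corollary 30 of Peters et al. (2014). Neither the distribution of $Y$ nor the share of its variance explained by its causes depends on $m$. Nevertheless, the model is within Hellinger distance $O(m^{-1/2})$ of an ANM in which $Y$ has no causes at all.

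### 3.2 From Weak Causes to Arbitrary Causal Models

Many weak causes can jointly operate a switch. If they can be reversed, then observing all of them does not reveal whether they operate the switch or merely respond to the variables that it affects.

**Proposition 6.** *Let $\varphi$ have finite Fisher information and let $\varepsilon>0$. Let $\mathcal C_1,\dots,\mathcal C_r$ be ANMs with hidden switches on $\mathbf X=(X_1,\dots,X_d)$, with observational distributions $\mu_1,\dots,\mu_r$. Then there are ANMs $\mathcal M_1,\dots,\mathcal M_r$ on a common finite set of variables containing $\mathbf X$ with the following properties.*

1. *In $\mathcal M_\ell$, each $X_j$ has the same noise density as in $\mathcal C_\ell$, and each new variable has noise density $\varphi$.*
2. *Under every experiment on $\mathbf X$, the distribution of $\mathbf X$ is the same in $\mathcal M_\ell$ as in $\mathcal C_\ell$.*
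3. *The observational distributions of all variables in $\mathcal M_\ell$ and $\mathcal M_{\ell'}$ have total variation distance at most $d_{TV}(\mu_\ell,\mu_{\ell'})+\varepsilon$.*

**Proof.** See Appendix A.3.

Hidden switches can imitate any mechanism and any confounder. This leads to our main result.

**Theorem 7.** *Let $\varphi$ have finite Fisher information. Let $\mathcal C_1,\dots,\mathcal C_r$ be arbitrary causal models on $\mathbf X=(X_1,\dots,X_d)$ with the same observational distribution. Let $\mathcal E$ be a finite set of experiments on $\mathbf X$ and let $\varepsilon>0$. Then there are $\sigma>0$, $p\ge d$ and ANMs $\mathcal M_1,\dots,\mathcal M_r$ on $X_1,\dots,X_p$ with the following properties.*

1. *Every noise variable has density $\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$, and every node has at most two parents.*
2. *The $r$ observational distributions of $(X_1,\dots,X_p)$ are within $\varepsilon$ of each other in total variation.*
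3. *Under every experiment in $\mathcal E$, the distribution of $\mathbf X$ in $\mathcal M_\ell$ is within $\varepsilon$ of that in $\mathcal C_\ell$ in total variation.*

*If every $\mathcal C_\ell$ has the form $X_j=f_j(X_{\mathbf{PA}_j},W)+N_j$, with i.i.d. noise $N_j\sim\varphi$ independent of $W$, then one can take $\sigma=1$.*

**Proof.** See Appendix A.4.

For example, any density on $\mathbb R^d$ can be factorized in each of the $d!$ orders, and the theorem applies to all these models simultaneously. It does not rely on the exceptional noise distributions of the bivariate theory, since $\varphi$ may be a Student density. The next example shows that it does not rely on small noise either.

**Example 8.** Fix $\theta>0$, and put $\varphi_\pm=\varphi(\cdot\mp\theta)$ and $\pi=\varphi_+/(\varphi_++\varphi_-)$, with $0/0=1/2$. Let $W_1$ be a random sign and let $W_2$ be independent and uniform on $[0,1]$. Consider
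$$\begin{aligned}\mathcal C_1:&\quad X=\theta W_1+N_1,\qquad Y=\theta W_1+N_2,\\ \mathcal C_2:&\quad X=\theta W_1+N_1,\qquad Y=\theta\,\mathrm{sign}\big(\pi(X)-W_2\big)+N_2,\end{aligned}$$
and let $\mathcal C_3$ be $\mathcal C_2$ with $X$ and $Y$ exchanged. These models describe pure confounding, $X\to Y$ and $Y\to X$. All three have density $\frac12\varphi_+(x)\varphi_+(y)+\frac12\varphi_-(x)\varphi_-(y)$.

For large $\theta$, moving $X$ from one cluster to the other typically shifts $Y$ by $2\theta$ in $\mathcal C_2$. It has no effect in the other two models. Theorem 7 applies with $\sigma=1$ for every $\varepsilon$.

We can also start from a given ANM and leave its equations untouched. Appending further effects is enough to make any rival explanation fit.

**Corollary 9.** *Let $\mathcal M$ be an ANM on $\mathbf X$, and let $\mathcal C$ be any causal model with the same observational distribution. Let $\mathcal E$ and $\varepsilon$ be as in Theorem 7. Then one can append variables to $\mathcal M$, without changing its equations, such that the enlarged ANM is observationally within $\varepsilon$ of a second ANM whose predictions for $\mathbf X$ under $\mathcal E$ are within $\varepsilon$ of those of $\mathcal C$.*

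**Proof.** See Appendix A.4.

### 3.3 The Exact Rate

We now ask how many variables are needed to hide a causal effect. Consider two ANMs on the same $p$ variables, with noise variables $N_j\sim\varphi_j$ and $\tilde N_j\sim\psi_j$. Denote their differential entropies by $h_j$ and $\tilde h_j$, and put
$$V=\max\Big\{\sum_{j=1}^p\mathbf{var}\log\varphi_j(N_j),\ \sum_{j=1}^p\mathbf{var}\log\psi_j(\tilde N_j)\Big\}.$$

**Theorem 10.** *Assume that $V<\infty$ and that $\tilde h_j-h_j$ does not depend on $j$. Let $P$ and $Q$ be the two observational distributions and $\eta=d_H(P,Q)$. Then every experiment $e=(J,\rho)$ with $J\neq\emptyset$ and finite overlap $\Lambda$ in the first model satisfies*
$$d_{TV}(P^e,Q^e)\le 24\,|J|\,\Lambda\,\big(\eta\sqrt V+\eta^2\big)^{1/2}.\tag{1}$$
*If $\eta=0$, then $P_j=Q_j$ holds $P$-almost surely for all $j$. If the models share a causal order, then (1) holds with $V$ replaced by zero.*

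**Proof.** See Appendix A.5.

The condition on the entropies holds if the noise distributions are known. It also holds if each model has i.i.d. noise of unknown distribution. The graphs and mechanisms are arbitrary.

In particular, for regular $\varphi$, every model in Theorem 7 has exactly identifiable mechanisms within its class. Moreover, $V=0$ if every noise variable is uniform on some set, and then (1) is a Lipschitz bound that does not involve $p$. For regular noise, (1) cannot be improved.

**Theorem 11.** *Let $\varphi$ be regular. Let $\Omega_p(\eta)$ be the supremum of $d_{TV}(P^e,Q^e)$ over all pairs of ANMs on $p$ variables with all noise densities equal to $\varphi$ and $d_H(P,Q)\le\eta$, and over all experiments on one variable with overlap at most $2$ in the first model. There are $c,C>0$, depending only on $\varphi$, such that for all $p\ge3$ and $0<\eta\le1$,*
$$c\,\min\{1,p^{1/4}\eta^{1/2}\}\le\Omega_p(\eta)\le C\,\min\{1,p^{1/4}\eta^{1/2}\}.$$
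*The same holds if every node is required to have at most two parents.*

**Proof.** See Appendix A.6.

An effect of constant size can thus be hidden at distance of order $p^{-1/2}$. If the noise distributions may vary freely, the class of models is larger and the lower bound remains valid. In the situation of Example 5, this extra freedom does not improve the exponent.

**Proposition 12.** *Let $\psi$ be a non-Gaussian density that is the convolution of the standard Gaussian density with a probability distribution. For each $p$, consider two ANMs on $p$ variables such that $X_1$ has standard Gaussian noise in the first and is a source with density $\psi$ in the second. All other noise distributions are arbitrary, subject to $V=O(p)$. Then the Hellinger distance between the observational distributions is not $O(p^{-1/2-\gamma})$ for any $\gamma>0$.*

**Proof.** See Appendix A.7.

## 4. Finite Samples

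The results above limit every procedure that works from i.i.d. observations, including RESIT and the score-based methods of Peters et al. (2014).

**Corollary 13.** *Let $\varphi$ be regular. Consider ANMs on $p\ge3$ variables with all noise densities equal to $\varphi$, and experiments on one variable with overlap at most $2$. There are $c,C,\delta_0>0$, depending only on $\varphi$, such that the following holds for $0<\delta\le\delta_0$.*

1. *There are two models, with at most two parents per node, whose predictions for such an experiment differ by more than $\delta$ in total variation, and for which every test based on $n\le cp/\delta^4$ observations has error probabilities summing to at least $1/2$.*
2. *Suppose the true model belongs to a given list of $K$ models and $n\ge Cp\,\delta^{-4}\log(K/\alpha)$. With probability at least $1-\alpha$, the model of maximal likelihood predicts all such experiments to within $\delta$.*

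**Proof.** See Appendix A.8.

If the causal order is known, the last statement of Theorem 10 reduces the sample size in part 2 to order $\delta^{-2}\log(K/\alpha)$. Not knowing the order therefore costs a factor of order $p/\delta^2$ in the worst case. In particular, sparsity alone does not yield sample sizes logarithmic in $p$.

## 5. Discussion and Future Work

For a fixed number of variables, additive noise identifies causal structure. Uniformly over the number of variables, additive noise with finite Fisher information does not separate any causal explanations that could not be separated without it. This remains true if there are no hidden variables, the noise distribution is known and the graph is sparse. Weak edges cannot be dismissed as harmless, because many of them together can reverse a strong effect.

These are worst-case statements, although Example 5 shows that the phenomenon occurs in simple models. Our reduction to two parents per node uses large coefficients, so it does not address classes that bound the degrees and the mechanisms simultaneously.

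Two further questions remain open here. For unrelated noise distributions we have only the partial converse of Proposition 12. We also do not know which noise densities of infinite Fisher information, other than the uniform ones, admit a bound independent of $p$.

## Appendix A. Proofs

### A.1 Some Lemmata

The first lemma is known. Inequalities of type (b) go back to Jayram (2009), and we include a proof for completeness.

**Lemma 14.** *Let $P$ and $Q$ be distributions of $(\xi_0,\dots,\xi_m)$, given by a common distribution of $\xi_0$ and conditional densities $P_k$ and $Q_k$ of $\xi_k$ given $\xi_{<k}$. Then*
$$\text{(a)}\ \ d_{TV}(P,Q)\le\sum_k\mathbf E_P\,d_{TV}(P_k,Q_k),\qquad\text{(b)}\ \ d_H(P,Q)^2\le40\sum_k\mathbf E_P\,d_H(P_k,Q_k)^2 .$$

**Proof.** For (a), replace $P_k$ by $Q_k$ one at a time, starting with $k=m$.

For (b), put $H_k=d_H(P_k,Q_k)$, which is a function of $\xi_{<k}$, and $S=\sum_k\mathbf E_PH_k^2$. Let $P_{<k}$ and $Q_{<k}$ be the densities of $\xi_{<k}$. Telescoping the affinities $\int\sqrt{P_{<k}Q_{<k}}$ gives
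$$d_H(P,Q)^2=\sum_k\int\sqrt{P_{<k}Q_{<k}}\;H_k^2 .$$
We have $\sqrt{ab}\le2a+(\sqrt a-\sqrt b)^2/4$ for $a,b\ge0$. The triangle inequality in $L^2$ gives $(\sqrt{P_{<k}}-\sqrt{Q_{<k}})^2\le\int(\sqrt P-\sqrt Q)^2\,d\xi_{\ge k}$. Therefore
$$d_H(P,Q)^2\le2S+\tfrac14\int(\sqrt P-\sqrt Q)^2\sum_kH_k^2 .$$
If $\sum_kH_k^2\le2$ everywhere, it follows that $d_H(P,Q)^2\le4S$.

In general, let $k^*$ be the first $k$ with $H_1^2+\dots+H_k^2>2$, and let $A$ be the event that there is such a $k$. The event $\{k^*\le k\}$ depends only on $\xi_{<k}$. So we can define $\tilde Q$ by using $Q_k$ before $k^*$ and $P_k$ from $k^*$ on. The first case gives $d_H(P,\tilde Q)\le2\sqrt S$. Since $P(A)\le S/2$,
$$\sqrt{\tilde Q(A)}\le\sqrt{P(A)}+d_H(P,\tilde Q)\le3\sqrt S .$$
The densities $Q$ and $\tilde Q$ agree outside $A$, so $d_H(Q,\tilde Q)^2\le2\tilde Q(A)\le18S$. Finally, $(2+\sqrt{18})^2<40$. ∎

Let $\varphi=u^2$ have finite Fisher information $I$. Put
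$$\varrho(h)=\|u(\cdot-h)-u+hu'\|_2,\qquad\Psi(a)=\sup\big\{(\mathbf E\varrho(\xi)^2)^{1/2}:\ \mathbf E\xi^4\le a^4\big\},$$
where the supremum is over real random variables $\xi$.

We have $\varrho(h)^2\le Ih^2$. Translation is continuous in $L^2$, so for each $\gamma>0$ there is $h_0>0$ with $\varrho(h)\le\gamma|h|$ for $|h|\le h_0$. Hence $\Psi(a)^2\le\gamma^2a^2+Ia^4/h_0^2$. Together with Taylor's formula, this shows that
$$\Psi(a)=o(a)\ \text{ as }a\to0,\qquad\Psi(a)\le\tfrac12\|u''\|_2\,a^2\ \text{ if }u''\in L^2.\tag{2}$$

**Lemma 15 (reversal).** *Let $Z_1,\dots,Z_m$ be i.i.d. with density $\varphi$ of finite Fisher information, and let $t\in L^4(\varphi)$. Suppose that, given $\mathbf Z$, the vector $\mathbf X$ has density $\kappa(x;t(Z_1),\dots,t(Z_m))$ on a set $\mathcal X\subseteq\mathbb R^d$. For each $x\in\mathcal X$, assume that $\tau\mapsto\kappa(x;\tau)$ is positive and that $\kappa$, $\partial_k\kappa$ and $\partial_k^2\kappa$ are bounded and continuous in $\tau$. Assume also that for all $\tau$ and $k$,*
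$$\int\Big(\frac{\partial_k\kappa}{\kappa}\Big)^4\kappa\,dx\le a_k^4,\qquad\int\Big(\frac{\partial_k^2\kappa}{\kappa}\Big)^2\kappa\,dx\le a_k^4.\tag{3}$$
*Let $P$ be the distribution of $(\mathbf X,\mathbf Z)$ and $\mu$ that of $\mathbf X$. Then there is a kernel of the form*
$$B(z\mid x)=\prod_{k=1}^m\varphi\big(z_k-g_k(x,z_{<k})\big)\tag{4}$$
*with $d_H(P,\mu B)^2\le160\sum_k\varepsilon_k^2$, where*
$$\varepsilon_k=\tfrac12a_k^2\|t\|_{L^4(\varphi)}^2+\tfrac12a_k\|t-s\|_{L^2(\varphi)}+\Psi(a_k).$$

**Proof.** Fix $k$ and $z_{<k}$. For $\tau\in\mathbb R$ put
$$\chi(x;\tau)=\mathbf E\,\kappa\big(x;t(z_1),\dots,t(z_{k-1}),\tau,t(Z_{k+1}),\dots,t(Z_m)\big).$$
Dots denote derivatives in $\tau$, which may be taken under the expectation. By Hölder's inequality, the bounds (3) also hold for $\chi$. Define
$$g(x)=g_k(x,z_{<k})=\dot\chi(x;0)/\chi(x;0),\tag{5}$$
and $g=0$ outside $\mathcal X$. Then $\int g^4\chi(x;0)\,dx\le a_k^4$.

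The function $v=\sqrt\chi$ satisfies
$$\ddot v=v\Big(\frac{\ddot\chi}{2\chi}-\frac{\dot\chi^2}{4\chi^2}\Big),$$
so $\|\ddot v(\cdot;\tau)\|_2\le a_k^2$. Taylor's formula and Minkowski's inequality give
$$\big\|v(\cdot;\tau)-v(\cdot;0)(1+\tau g/2)\big\|_2\le\tfrac12a_k^2\tau^2 .$$
Now consider the following four functions in $L^2(dx\,dz)$:
$$\begin{gathered}u(z)\,v(x;t(z)),\qquad u(z)\,v(x;0)\big(1+\tfrac12t(z)g(x)\big),\\ v(x;0)\big(u(z)-g(x)u'(z)\big),\qquad v(x;0)\,u(z-g(x)).\end{gathered}$$
Since $u'=-su/2$, the distances between consecutive functions are bounded by the three terms of $\varepsilon_k$.

The first function is the root density of $(\mathbf X,Z_k)$ given $z_{<k}$. This conditional distribution is therefore within Hellinger distance $\varepsilon_k$ of $\chi(x;0)\varphi(z-g(x))$. Marginalization does not increase $d_H$, so replacing $\chi(x;0)$ by the true density of $\mathbf X$ given $z_{<k}$ costs at most another $\varepsilon_k$. Hence
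$$\mathbf E_P\,d_H\Big(P(Z_k\in\cdot\mid\mathbf X,Z_{<k}),\ \varphi\big(\cdot-g_k(\mathbf X,Z_{<k})\big)\Big)^2\le4\varepsilon_k^2 .$$
Apply Lemma 14(b) with $\xi_0=\mathbf X$. ∎

A *circuit* is a list of functions $c_1(x),\dots,c_q(x)$, each a continuous function of at most two inputs. An input is a coordinate of $x$ or an earlier member of the list. The circuit *computes* a mechanism $f_j$ if $f_j$ is a continuous function of at most two coordinates or list members, and these are built from parents of $j$ only.

**Lemma 16 (two parents suffice).** *Let $\mathcal M_1,\dots,\mathcal M_r$ be ANMs on the same variables, all with the continuous noise density $\varphi$. Suppose that one circuit of length $q$ computes all their mechanisms. Then for $\beta>0$ there are ANMs $\mathcal M_\ell^\beta$ with $q$ additional variables, noise density $\varphi$ and at most two parents per node, such that as $\beta\to\infty$:*

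1. *the distances $d_{TV}$ and $d_H$ between their observational distributions converge to those of the original models;*
2. *under each experiment on the old variables, the distribution of the old variables converges in total variation to that in $\mathcal M_\ell$.*

**Proof.** Add variables $R_i=\beta c_i+E_i$ with $E_i\sim\varphi$. Wherever $c_i$ occurs as an input to a list member or a mechanism, use $R_i/\beta$ instead. Each resulting graph is acyclic: list members needed for $f_j$ can be placed before $j$, and unused members at the end.

Change coordinates from $(x,R)$ to $(x,E)$. This map is triangular with unit Jacobian, and it is the same for all $\ell$. For fixed $(x,E)$, induction on $i$ gives $R_i/\beta\to c_i(x)$. So under any experiment $e$, including the empty one, the density of $\mathcal M_\ell^\beta$ in the new coordinates converges pointwise to $P^e(x)\prod_i\varphi(E_i)$, where $P^e$ belongs to $\mathcal M_\ell$. By Scheffé's lemma it converges in $L^1$. Both claims follow. ∎

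### A.2 Proof of Theorem 4

We first collect some properties of a regular density with $|(\log\varphi)''|\le L$. Taylor's formula gives
$$\varphi(z)\,e^{hs(z)-Lh^2/2}\le\varphi(z-h)\le\varphi(z)\,e^{hs(z)+Lh^2/2}.$$
Integrating the left inequality over $z$, and then using the right one, we obtain
$$\mathbf E\,e^{hs(Z_1)}\le e^{Lh^2/2},\qquad\int\frac{\varphi(z-h)^2}{\varphi(z)}\,dz\le e^{3Lh^2}.\tag{6}$$
Thus $s$ has moments of all orders. In particular $u',u''\in L^2$, and $\varphi''/\varphi=s^2-s'$ lies in $L^2(\varphi)$. Integrating the left inequality over $h$ gives $\varphi\le\sqrt{L/2\pi}\,e^{-s^2/2L}$. So $\varphi$, $\varphi'$ and $\varphi''$ are bounded.

Now take $t=s$ and $\kappa(y;\tau)=\psi(y-F(\tau))$ in Lemma 15. Then
$$\frac{\partial_k\kappa}{\kappa}=s_\psi\,\partial_kF,\qquad\frac{\partial_k^2\kappa}{\kappa}=\frac{\psi''}{\psi}(\partial_kF)^2+s_\psi\,\partial_k^2F .$$
By the properties above, applied to $\psi$, the assumptions of the lemma hold with a constant multiple of $a_k$ in place of $a_k$. By (2), $\varepsilon_k=O(a_k^2)$. The distribution $\mu B$ is that of an ANM with source $Y$ and equations $Z_k=g_k(Y,Z_{<k})+N_k$. ∎

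### A.3 Proof of Proposition 6

*Step 1: one model.* Consider an ANM with hidden switch $W\in\{1,\dots,K\}$, observational density $\mu$ and conditional densities $\mu(x\mid w)$. If $K=1$, no new variables are needed. Otherwise take i.i.d. variables $Z_{w,i}\sim\varphi$ for $w\le K$ and $i\le m$. Let $t$ be a bounded function with $\|t-s\|_{L^2(\varphi)}\le\sqrt I/2$, and put
$$S_w=m^{-1/2}\sum_{i=1}^mt(Z_{w,i}).$$
Let $\hat w(\mathbf Z)$ be the index of the largest $S_w$, with ties broken by the largest $Z_{w,1}$. By symmetry, $\hat w(\mathbf Z)$ is uniform. Substituting it for $W$ gives an ANM on $(\mathbf Z,\mathbf X)$ in which $\mathbf X$ has the original distribution under every experiment. Call its observational distribution $P^\to$. We claim that, for suitable $t$ and $m$, some kernel $B$ of the form (4) satisfies
$$d_{TV}(P^\to,\mu B)\le\varepsilon/2.\tag{7}$$

For $\lambda>0$, let $P^\lambda$ be the distribution of $(\mathbf X,\mathbf Z)$ when $W$ is instead drawn with probabilities
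$$\pi_w=e^{\lambda S_w}\Big/\sum_{w'}e^{\lambda S_{w'}}.$$
Again $W$ is uniform, so $\mathbf X\sim\mu$. Moreover,
$$d_{TV}(P^\to,P^\lambda)\le\mathbf E\big(1-\max_w\pi_w\big)\le K^2\,\mathbf E\,e^{-\lambda|S_1-S_2|}.$$
As $m\to\infty$, $S_1-S_2$ converges in distribution to a centred Gaussian variable of variance at least $I/2$. Its density is at most $I^{-1/2}$. Hence
$$\limsup_{m\to\infty}d_{TV}(P^\to,P^\lambda)\le\frac{2K^2}{\lambda\sqrt I}.\tag{8}$$

Under $P^\lambda$, the density of $\mathbf X$ given $\mathbf Z$ is $\kappa=\sum_w\pi_w\,\mu(x\mid w)$, which is positive on $\mathcal X=\{\mu>0\}$. Put $a=\lambda/\sqrt m$. The first two derivatives of $\pi_w$ with respect to $t(Z_{w',i})$ are
$$a\pi_w(1_{w=w'}-\pi_{w'})\qquad\text{and}\qquad a^2\pi_w\big[(1_{w=w'}-\pi_{w'})^2-\pi_{w'}(1-\pi_{w'})\big].$$
So $|\partial_k\kappa|\le a\kappa$ and $|\partial_k^2\kappa|\le a^2\kappa$ for each of the $Km$ coordinates. Lemma 15 and (2) give kernels $B$ with
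$$\limsup_{m\to\infty}d_H(P^\lambda,\mu B)^2\le40K\lambda^2\|t-s\|_{L^2(\varphi)}^2.\tag{9}$$
Choose first $\lambda$ to make (8) small, then $t$ to make (9) small, and then $m$ large. This proves (7).

*Step 2: all models.* Apply Step 1 to each $\mathcal C_\ell$. This gives disjoint blocks $\mathbf Z^\ell$ of new variables, distributions $P_\ell^\to$ and kernels $B_\ell$. Let $\mathcal M_\ell$ first generate $(\mathbf Z^\ell,\mathbf X)$ as in Step 1, and then generate every other block $\mathbf Z^{\ell'}$ from $B_{\ell'}(\cdot\mid\mathbf X)$. By (4), this is an ANM. It has properties 1 and 2.

Its density is $P_\ell^\to(x,z^\ell)\prod_{\ell'\ne\ell}B_{\ell'}(z^{\ell'}\mid x)$. By (7), this is within $\varepsilon/2$ of
$$\mu_\ell(x)\prod_{\ell'=1}^rB_{\ell'}(z^{\ell'}\mid x)$$
in total variation. The product of kernels does not depend on $\ell$, so property 3 follows. ∎

### A.4 Proof of Theorem 7 and Corollary 9

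Add the empty experiment to $\mathcal E$. Each of the following steps introduces an error in finitely many total variation distances, and each error can be made arbitrarily small.

*Step 1: additive noise.* By the conditional quantile transform (as in Proposition 10 of Peters et al., 2014), we can write $\mathcal C_\ell$ as $X_j=F_j(X_{\mathbf{PA}_j},W,U_j)$ with independent uniform variables $U_j$. Add independent noise of density $\varphi_\sigma$ to each equation. This replaces $P_j(\cdot\mid x_{\mathbf{PA}_j},w)$ by its convolution with $\varphi_\sigma$, which converges to it in $L^1$ as $\sigma\to0$. By Lemma 14(a) and dominated convergence, every interventional distribution converges. Fix one small $\sigma$ for all $\ell$. In the special case at the end of the theorem, skip this step and take $\sigma=1$.

*Step 2: finite switches.* Represent all hidden variables as measurable functions of one variable $\Theta$ that is uniform on $[0,1]$. Each mechanism is now a measurable function of $(x_{\mathbf{PA}_j},\theta)$. It is an almost everywhere limit of continuous functions, and hence of functions that depend on $\theta$ only through $\lceil K\theta\rceil$, along a sequence $K\to\infty$ common to all $j$.

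Under each experiment, $(\mathbf X,\Theta)$ has a Lebesgue density. Translation of $\varphi_\sigma$ is continuous in $L^1$. So Lemma 14(a) and dominated convergence show again that the interventional distributions converge. We have thus approximated each $\mathcal C_\ell$ by an ANM with a hidden switch. The observational distributions of these $r$ models are close to each other.

*Step 3: observing the switches.* Apply Proposition 6 with noise density $\varphi_\sigma$. The resulting ANMs have all the required properties except the bound on the number of parents.

*Step 4: two parents.* Every measurable mechanism is an almost everywhere limit of polynomials in the same arguments. As in Step 2, we may therefore assume that all mechanisms are polynomials. Finitely many polynomials are computed by one circuit of sums, products and scalar multiples. Lemma 16 completes the proof of the theorem.

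For the corollary, apply Steps 1 and 2 to $\mathcal C$ only, say with Gaussian $\varphi$. Then apply Proposition 6 to $\mathcal M$ and the resulting model. Since $K=1$ for $\mathcal M$, its equations are unchanged and all new variables come after $\mathbf X$. ∎

### A.5 Proof of Theorem 10

Write $P=\prod_jP_j$ and $Q=\prod_jQ_j$ for the causal factorizations, and let
$$G=\{x:\ P(x)>0,\ P(x)/4\le Q(x)\le4P(x)\}.$$
Outside $G$ we have $\max\{\sqrt P,\sqrt Q\}\le2|\sqrt P-\sqrt Q|$. On $G$ we have $|P-Q|\le3\sqrt Q\,|\sqrt P-\sqrt Q|$. Thus
$$P(G^c)\le4\eta^2,\qquad Q(G^c)\le4\eta^2,\qquad\int_G\frac{(P-Q)^2}{Q}\le9\eta^2.\tag{10}$$

For a set $A$ of nodes, put
$$U_A=\sum_{j\in A}(\log P_j+h_j),\qquad\tilde U_A=\sum_{j\in A}(\log Q_j+\tilde h_j),\qquad D_A=\sum_{j\in A}\log\frac{P_j}{Q_j}.$$
Under $P$, the variables $P_j=\varphi_j(N_j)$ are independent. So $U_A$ has mean zero and variance at most $V$ under $P$, and the same holds for $\tilde U_A$ under $Q$. By (10) and the Cauchy–Schwarz inequality, every function $w$ with $|w|\le1$ satisfies
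$$\big|\mathbf E_P[wU_A1_G]-\mathbf E_P[wU_A]\big|\le2\eta\sqrt V,\qquad\big|\mathbf E_P[w\tilde U_A1_G]-\mathbf E_Q[w\tilde U_A]\big|\le5\eta\sqrt V.\tag{11}$$

Let $\Delta$ be the common value of $\tilde h_j-h_j$. On $G$ we have $D_A=U_A-\tilde U_A+|A|\Delta$. Taking $w=1$ gives
$$\big|\mathbf E_P[D_A1_G]-|A|\,\Delta\,P(G)\big|\le7\eta\sqrt V.\tag{12}$$
If $A$ contains all nodes, then $D_A=\log(P/Q)$. The inequality $P\log(P/Q)\le(P-Q)^2/Q+P-Q$ and (10) then give $\mathbf E_P[D_A1_G]\le13\eta^2$. Hence $p\,\Delta\,P(G)\le13\eta^2+7\eta\sqrt V$. Inserting this in (12), we obtain for every $A$
$$\mathbf E_P[D_A1_G]\le14\eta\sqrt V+13\eta^2.\tag{13}$$

Now fix a causal order of the second model and let $A$ be an initial segment of it. The factors $Q_j$ with $j\in A$ depend only on $x_A$. Integrating first over the other coordinates, in reverse causal order of the first model, shows that
$$\mathbf E_P[e^{-D_A}1_G]\le\int\prod_{j\in A}Q_j\prod_{j\notin A}P_j=1 .$$
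For all real $y$ we have $\min\{1,y^2\}\le3(y+e^{-y}-1)$. Together with (10) and (13), this yields
$$\mathbf E_P\big[\min\{1,D_A^2\}1_G\big]\le51\big(\eta\sqrt V+\eta^2\big).\tag{14}$$

Each $\log(P_j/Q_j)$ is the difference of $D_A$ for two consecutive initial segments. This proves the statement for $\eta=0$. It also shows that $D_{J^c}$ is a signed sum of $2|J|+1$ terms to which (14) applies. On $G$ we have $Q^e=P^ee^{-D_{J^c}}$. Hence
$$\begin{aligned}d_{TV}(P^e,Q^e)=\int(P^e-Q^e)_+&\le P^e(G^c)+\int_GP^e\min\{1,|D_{J^c}|\}\\&\le\Lambda\Big(2\eta+(2|J|+1)\sqrt{51}\,\big(\eta\sqrt V+\eta^2\big)^{1/2}\Big).\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality and the subadditivity of $\min\{1,|\cdot|\}$. Since $2+3\sqrt{51}<24$, this proves (1).

If the chosen order is also a causal order of the first model, then $D_A$ is the log-ratio of the two marginal densities of $X_A$. So $\mathbf E_P(1-e^{-D_A/2})^2\le\eta^2$. Since $\min\{1,|y|\}\le3|1-e^{-y/2}|$, inequality (14) holds with $V$ replaced by zero. ∎

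### A.6 Proof of Theorem 11

The upper bound follows from Theorem 10, because $V$ is proportional to $p$. We prove the lower bound. All constants depend only on $\varphi$.

*The models.* Let $m=\lfloor(p+1)/4\rfloor\ge p/6$ and $0<\delta\le1/(4L)$, with $L$ as in Appendix A.2. Consider independent sources $Z_1,\dots,Z_m\sim\varphi$ and
$$Y=\delta S+N,\qquad S=m^{-1/2}\sum_ks(Z_k),\qquad N\sim\varphi .$$
Let $P^\to$ be the joint distribution and $\mu$ the density of $Y$. Theorem 4 with $a_k=\delta/\sqrt m$ gives a kernel $B$ of the form (4) with
$$d_H(P^\to,\mu B)\le C_1\delta^2/\sqrt m .$$
Add a second block $\mathbf Z'$ of $m$ variables, and define two ANMs by
$$P=P^\to(y,z)\,B(z'\mid y),\qquad Q=P^\to(y,z')\,B(z\mid y).$$
All their noise densities equal $\varphi$. Comparing both with $\mu(y)B(z\mid y)B(z'\mid y)$ gives $d_H(P,Q)\le2C_1\delta^2/\sqrt m$.

*The experiment.* Let $e$ draw $Y$ from $\mu$. Under $P^e$, the pair $(Y,\mathbf Z)$ has the product distribution $\mu\otimes\varphi^{\otimes m}$. Under $Q^e$ it has distribution $\mu B$.

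Fix $\omega>0$ with $\hat\varphi(\omega)=\mathbf Ee^{i\omega N}\ne0$. The bounded function $b(y)=\mathrm{Im}\big(e^{i\omega y}/\hat\varphi(\omega)\big)$ satisfies $\mathbf E[b(Y)\mid\mathbf Z]=\sin(\omega\delta S)$ under $P^\to$. Since $\mathbf ES=0$,
$$\mathbf{cov}_{P^\to}\big(b(Y),\mathrm{sign}\,S\big)\ge\omega\delta\,\mathbf E|S|-\tfrac13(\omega\delta)^3\,\mathbf E|S|^3 .$$
By (6), the moments of $S$ are bounded uniformly in $m$. By Hölder's inequality, $\mathbf E|S|\ge I^{3/2}(\mathbf ES^4)^{-1/2}$. The covariance is at most $2\|b\|_\infty\,d_{TV}(P^\to,\mu\otimes\varphi^{\otimes m})$. So there is $c_1>0$ such that, for all $\delta$ below a positive constant,
$$d_{TV}(P^e,Q^e)\ge2c_1\delta-C_1\delta^2\ge c_1\delta .$$

*The overlap.* Put $\Gamma(h)=\mathbf E\exp\big(3L(\delta S-h)^2\big)$. By Jensen's inequality and (6),
$$\int\frac{\mu(y)^2}{\varphi(y-h)}\,dy\le\Gamma(h).$$
So in any ANM in which $Y$ has noise density $\varphi$ and mechanism $f_Y$, the overlap of $e$ satisfies $\Lambda^2\le\mathbf E\Gamma(f_Y)$.

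By (6), $S$ is sub-Gaussian with variance proxy $L$. A sub-Gaussian variable $\xi$ with proxy $\varsigma^2$ satisfies $\mathbf Ee^{\lambda\xi^2}\le(1-2\lambda\varsigma^2)^{-1/2}$ for $0\le2\lambda\varsigma^2<1$. Hence $\Gamma$ is finite and convex, $\Gamma(0)<2$, and
$$\mathbf E\Gamma(\delta S)\le(1-12L^2\delta^2)^{-1/2}\le2 .$$

*Two parents.* In the first model, clip the mechanism of $Y$ to $[-\zeta,\zeta]$. For large $\zeta$, this changes the observational distribution arbitrarily little, and it does not change $P^e$. By convexity, the clipped mechanism satisfies $\mathbf E\Gamma(f_Y)\le\Gamma(0)+\mathbf E\Gamma(\delta S)<4$.

By (5), $g_k$ is a continuous function of $y$ and $\sum_{i<k}s(z_i)$. The partial sums of length at least two in the two blocks therefore form a circuit of length $2(m-1)$ that computes all mechanisms. Lemma 16 gives models with $4m-1\le p$ variables and at most two parents per node. We pad them with isolated variables.

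As $\beta\to\infty$, the value of the clipped mechanism in the first model converges almost surely. By bounded convergence, $\Lambda\le2$ for large $\beta$. We thus obtain admissible models with
$$d_H(P,Q)\le C_2\delta^2/\sqrt p,\qquad d_{TV}(P^e,Q^e)\ge c_1\delta/2 .$$
Choose $\delta$ to be a sufficiently small constant times $\min\{1,p^{1/4}\eta^{1/2}\}$. ∎

### A.7 Proof of Proposition 12

We use the notation of Appendix A.5, and write $U$, $\tilde U$ and $D$ for the sums over all nodes. Inequalities (10) and (11) do not require the condition on the entropies.

On $G$ we have $U-\tilde U=D-h_0$, where $h_0=\sum_j(\tilde h_j-h_j)$. Also $|D|\le4|\sqrt{Q/P}-1|$ on $G$, so $\mathbf E_P[|D|1_G]\le4\eta$. Taking $w=1$ in (11) gives $|h_0|P(G)\le4\eta+7\eta\sqrt V$. Using (11) again, we obtain for all $|w|\le1$
$$\big|\mathbf E_P[wU]-\mathbf E_Q[w\tilde U]\big|\le8\eta+14\eta\sqrt V.\tag{15}$$

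Take $w=e^{i\omega x_1}$. In the second model, $X_1$ is independent of all other noise variables. Hence $\mathbf E_Q[w\tilde U]=\hat k(\omega)$, the Fourier transform of the continuous integrable function $k=\psi\,(\log\psi+\tilde h_1)$.

In the first model, $X_1=f_1+N_1$, and both $f_1$ and $U-(1-N_1^2)/2$ are functions of the other noise variables. Hence $|\mathbf E_P[wU]|\le(\sqrt V+\omega^2/2)\,e^{-\omega^2/2}$.

Suppose that $\eta=O(p^{-1/2-\gamma})$. Then (15) gives
$$|\hat k(\omega)|\le C\big(p^{-\gamma}+(\sqrt p+\omega^2)\,e^{-\omega^2/2}\big)\qquad\text{for all }p\text{ and }\omega .$$
The choice $p=\lceil e^{\omega^2/2}\rceil$ shows that $\hat k$ decays like a Gaussian. So $k$ extends to an entire function.

The density $\psi$ is also entire, with $|\psi(z)|\le e^{(\mathrm{Im}\,z)^2/2}$. The identity $\psi'/\psi=(k/\psi)'$ holds on $\mathbb R$, and hence as an identity of meromorphic functions. At a zero of $\psi$, the left side would have a nonzero residue, while the right side has none. So $\psi$ has no zeros. By Hadamard's factorization theorem, $\log\psi$ is a polynomial of degree at most two. This contradicts the assumption that $\psi$ is not Gaussian. ∎

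### A.8 Proof of Corollary 13

For part 1, Theorem 11 provides two models whose predictions differ by more than $\delta$ and that satisfy $d_H(P,Q)\le C'\delta^2/\sqrt p$. The error probabilities of any test sum to at least
$$1-d_{TV}(P^{\otimes n},Q^{\otimes n})\ge1-\sqrt n\,d_H(P,Q).$$

For part 2, choose $\eta=c'\delta^2/\sqrt p$ such that $\Omega_p(\eta)\le\delta$. Let $P$ be the true distribution, and let $Q$ belong to a model on the list with $d_H(P,Q)>\eta$. By Markov's inequality for the square root of the likelihood ratio, $Q$ has at least the likelihood of $P$ with probability at most $(1-\eta^2/2)^n\le e^{-n\eta^2/2}$. A union bound over the list completes the proof. ∎
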